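\documentclass[11pt]{article}
\usepackage[a4paper, body={16cm,23.7cm}]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{\textbf{Additive Redistribution with Needs: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'{\i}nez and Moreno-Ternero (2024) showed that, for a given population, the redistribution rules satisfying equal treatment of equals, continuity and additivity are the affine combinations of \textit{laissez faire}, \textit{full redistribution} and \textit{need-adjusted full redistribution}. We give a short, self-contained proof. A single identity, in which one agent becomes a copy of another, replaces the expansion into unit problems and the comparison of their coefficients. The argument also shows that the characterization survives if additivity is required only when the problem being added gives zero income and need to all but one designated agent.
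\end{abstract}

\section{Introduction}

How should a group share its total income when its members differ both in what they earn and in what they need? Mart\'{\i}nez and Moreno-Ternero (2024) study this question axiomatically, adding needs to the redistribution model of Ju et al.\ (2007).\footnote{For characterizations in the model without needs, see also Casajus (2015) and Mart\'{\i}nez and Moreno-Ternero (2022).} Their main theorem says that, for a given population, \textit{equal treatment of equals}, \textit{continuity} and \textit{additivity} characterize a two-parameter family of rules, each amounting to a linear tax system.

Their proof, the only one we know of, splits a problem into a net-income part and a needs part. With $n$ agents, it expands these parts into $2n$ unit problems, each carrying an unknown coefficient. Two parallel computations on pairs of agents show that the coefficients do not depend on names. The pieces are then reassembled to obtain the family.

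We prove the theorem (Theorem \ref{main}) without any such expansion. Let $t_i$ be the pair formed by the income and the need of agent $i$. The proof rests on the identity
$$
(t_1,t_2,\dots,t_n)+(t_i,0,\dots,0)=(t_i,t_2,\dots,t_n)+(t_1,0,\dots,0).
$$
The first problem in it is arbitrary. In the third, agents $1$ and $i$ are equals. In the other two, only agent $1$ has nonzero data. Hence the gap between the amounts of agents $1$ and $i$ is always $f(t_1)-f(t_i)$, for a single function $f$. These gaps and the budget determine the allocation, and $f$ is linear because it is additive and continuous. As a by-product, additivity is needed only for increments to the data of agent $1$ (Theorem \ref{weak}).

The ingredients have precedents. Using additivity and symmetry through the difference between two agents' payoffs is the idea behind the fairness axiom of van den Brink (2001) for cooperative games (see also Casajus, 2011). Turning one agent into a copy of another is a familiar device too. The closest use we know is by Arribillaga et al.\ (2026, proof of Theorem 2(i)), who characterize the no-transfer rule in hierarchies with needs. There, an independence axiom guarantees that the replacement leaves the other agents unaffected. Here it may affect them, and the identity measures its effect on the relevant gap. The linearity of $f$ follows from the classical argument for Cauchy's equation (e.g., Acz\'{e}l, 2006), which the original proof also invokes and which we spell out.\footnote{On problems with positive total need, Mart\'{\i}nez and Moreno-Ternero (2025, Theorem 4) characterize a larger family by replacing additivity with homogeneity and \textit{no advantageous transfer}. Their proof has four steps and goes through Jensen's equation. We do not use that result.}

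We set up the model in Section 2, state the results in Section 3, and comment on the argument in Section 4. The Appendix contains the proofs.

\section{The model}

Fix a population $N=\{1,\dots,n\}$ of \textbf{agents}. Agent $i$ has an \textbf{income} $y_i\in\mathbb{R}$ and a \textbf{need} $z_i\in\mathbb{R}_+$, which together form her \textbf{type} $t_i=(y_i,z_i)\in C\equiv\mathbb{R}\times\mathbb{R}_+$. A \textbf{problem} is a list of types $t=(t_1,\dots,t_n)\in\mathcal{D}^N\equiv C^N$. Its total income and total need are $Y=\sum_{i\in N}y_i$ and $Z=\sum_{i\in N}z_i$. A \textbf{rule} is a mapping $R:\mathcal{D}^N\to\mathbb{R}^N$ that balances the budget: $\sum_{i\in N}R_i(t)=Y$ for each $t\in\mathcal{D}^N$.\footnote{Mart\'{\i}nez and Moreno-Ternero (2024) define rules on all finite populations at once. Their three axioms and their proof concern one population at a time, so nothing is lost by fixing $N$. The parameters in Theorem \ref{main} may vary with $N$. For instance, using laissez faire for even $n$ and full redistribution for odd $n$ violates none of the axioms.}

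The three axioms are as follows.

\medskip
\textbf{Equal treatment of equals}. In each problem $t$, if $t_i=t_j$, then $R_i(t)=R_j(t)$.

\medskip
\textbf{Continuity}. The mapping $R$ is continuous on $\mathcal{D}^N$.

\medskip
\textbf{Additivity}. For all problems $t$ and $t'$, $R(t+t')=R(t)+R(t')$.

\medskip
For $c\in C$, let $[c]=(c,0,\dots,0)$ be the problem in which agent $1$ has type $c$ and everybody else has zero income and zero need. Our second result uses the following weakening of additivity, in which the choice of agent $1$ is only a matter of labels.

\medskip
\textbf{One-agent additivity}. For each problem $t$ and each $c\in C$, $R(t+[c])=R(t)+R([c])$.

\medskip
Finally, \textbf{laissez faire} ($R^L$), \textbf{full redistribution} ($R^F$) and \textbf{need-adjusted full redistribution} ($R^A$) are the rules given by
$$
R^L_i(t)=y_i,\qquad R^F_i(t)=\frac{Y}{n},\qquad R^A_i(t)=z_i+\frac{Y-Z}{n}.
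$$

\section{Characterization results}

We begin with the theorem to be reproved.

\begin{theorem}[Mart\'{\i}nez and Moreno-Ternero, 2024]\label{main}
The rules on $\mathcal{D}^N$ that satisfy equal treatment of equals, continuity and additivity are exactly those of the form
$$
R=\lambda_1R^L+\lambda_2R^F+(1-\lambda_1-\lambda_2)R^A,\qquad(\lambda_1,\lambda_2)\in\mathbb{R}^2.
$$
\end{theorem}

Our proof only ever adds problems of the form $[c]$, and it uses continuity only at the very end. It therefore gives more at no extra cost. Call $f:C\to\mathbb{R}$ \textit{additive} if $f(c+c')=f(c)+f(c')$ for all $c,c'\in C$.

\begin{theorem}\label{weak}
Let $R$ be a rule on $\mathcal{D}^N$.
\begin{itemize}
\item[(a)] $R$ satisfies equal treatment of equals and one-agent additivity if and only if there is an additive function $f:C\to\mathbb{R}$ such that, for each $t\in\mathcal{D}^N$ and each $i\in N$,
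$$
R_i(t)=f(t_i)+\frac{1}{n}\Big(Y-\sum_{k\in N}f(t_k)\Big).
$$
\item[(b)] $R$ satisfies equal treatment of equals, continuity and one-agent additivity if and only if it belongs to the family in Theorem \ref{main}.
\end{itemize}
\end{theorem}

In words, each agent keeps the amount that a common schedule $f$ assigns to her type, and what remains of total income is split evenly.

\section{Discussion}

The saving in the proof comes from measuring everybody against the same agent. The schedule $f$ is defined once, from the problems $[c]$, so there are no agent-specific coefficients to reconcile. Income and need are handled together as a type, so no step is carried out twice. The identity involves no subtraction, so needs stay nonnegative and the rule need not be extended beyond its domain.

For $n\ge2$, \textit{one-agent additivity} is strictly weaker than \textit{additivity}, even among continuous rules. An example is the rule that transfers $y_2^2$ from agent $2$ to agent $1$ and makes no other transfer. By Theorem \ref{weak}(a), the two axioms become equivalent under \textit{equal treatment of equals}.

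\section*{Appendix}

\subsection*{Proof of Theorem \ref{main}}

The rules $R^L$, $R^F$ and $R^A$ are linear in $t$ and treat equals equally, so their affine combinations satisfy the three axioms. Conversely, let $R$ satisfy the axioms. If $n=1$, budget balance gives $R=R^L$, so let $n\ge2$. For each $c\in C$, by \textit{equal treatment of equals}, the number
$$
f(c)=R_1([c])-R_i([c])
$$
is the same for all $i\neq1$.

Take a problem $t$ and an agent $i\ne1$. Let $t'=(t_i,t_2,\dots,t_n)$ be the problem obtained from $t$ by giving agent $1$ the type of agent $i$. Then
$$
t+[t_i]=t'+[t_1].
$$
Apply $R_1-R_i$ to both sides. This function is additive by \textit{additivity}, and it vanishes at $t'$ by \textit{equal treatment of equals}. Hence
$$
R_1(t)-R_i(t)+f(t_i)=f(t_1).
$$
Thus the $n$ numbers $R_k(t)-f(t_k)$ are all equal. They add up to $Y-\sum_k f(t_k)$, so, for each $i\in N$,
\begin{equation}\label{schedule}
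R_i(t)=f(t_i)+\frac{1}{n}\Big(Y-\sum_{k\in N}f(t_k)\Big).
\end{equation}

As $[c+c']=[c]+[c']$, the function $f$ is additive. Consequently, $f(qc)=qf(c)$ for each rational $q\ge0$, and $f(-u,0)=-f(u,0)$. With $a=f(1,0)$ and $b=f(0,1)$, this gives
$$
f(u,v)=f(u,0)+f(0,v)=au+bv
$$
at each rational point of $C$ and so, by \textit{continuity}, on all of $C$. Now \eqref{schedule} reads
$$
R_i(t)=ay_i+bz_i+\frac{Y-aY-bZ}{n}=aR^L_i(t)+(1-a-b)R^F_i(t)+bR^A_i(t).
$$
Take $\lambda_1=a$ and $\lambda_2=1-a-b$. \qed

\subsection*{Proof of Theorem \ref{weak}}

\begin{itemize}
\item[(a)] A rule of the stated form treats equals equally, and it satisfies \textit{additivity} because $f$ is additive. Conversely, if $n=1$, take $f=0$. If $n\ge2$, the previous proof obtains \eqref{schedule} and the additivity of $f$ without \textit{continuity}. It applies \textit{additivity} only to the sums $t+[t_i]$, $t'+[t_1]$ and $[c]+[c']$, and \textit{one-agent additivity} covers all three.
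\item[(b)] By (a), \textit{one-agent additivity} and \textit{additivity} are equivalent under \textit{equal treatment of equals}. The claim follows from Theorem \ref{main}. \qed
\end{itemize}

\end{document}
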